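# An Archive Makes NSGA-II Exponentially Faster beyond Two Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective evolutionary algorithms (MOEAs) often record the non-dominated solutions they generate in an archive. Bian, Ren, Li and Qian (2024) showed that this lowers the running time bounds of NSGA-II and SMS-EMOA on two bi-objective problems by a factor of $\Theta(n)$. They compared upper bounds, and left a strict comparison open. We prove a strict, exponential speed-up. Consider OneMinMax with any fixed number $m\ge3$ of objectives, and let $M=\Theta(n^{\lceil m/2\rceil})$ be the size of its Pareto front. NSGA-II with an archive, random tie-breaking and a constant population size finds the front in $O(M\log M)$ expected evaluations, which is optimal up to the logarithm. Without the archive it needs $e^{\Omega(n)}$ evaluations, whatever the population size. For two objectives, we show that NSGA-II and SMS-EMOA without an archive need $n\cdot2^{\Omega(\sqrt{\log n})}$ evaluations for every population size, against $O(n\log n)$ with an archive. All results are for the algorithms with one-point crossover.

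## 1 Introduction

A multi-objective optimization problem asks for the best trade-offs among conflicting objectives, whose objective vectors form the Pareto front. MOEAs such as NSGA-II [Deb et al., 2002] and SMS-EMOA [Beume et al., 2007] approach this task by evolving a population. Since a bounded population can lose good solutions, it is common to keep all non-dominated solutions in a separate archive [Li et al., 2024].

Bian et al. [2024] gave the first running time analysis of this practice. On the bi-objective OneMinMax problem, they proved that both algorithms with an archive and a constant population size need $O(n\log n)$ expected evaluations. The known guarantee without an archive is $O(n^2\log n)$. They obtained the same ratio on LeadingOnesTrailingZeroes. This gain is polynomial, and, as they point out, a strict comparison requires lower bounds for the algorithms without an archive.

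In this paper, we prove such lower bounds on OneMinMax, and show that the gain becomes exponential from three objectives on. Table 1 summarizes the results. The lower bounds hold for every population size $\mu$, so no tuning of $\mu$ can replace the archive. The archive only stores solutions and never takes part in reproduction.

| | $m=2$ (NSGA-II and SMS-EMOA) | $m\ge3$ (NSGA-II) |
|---|---|---|
| With an archive, constant $\mu$ | $O(n\log n)$ [Bian et al., 2024] | $O(M\log M)$ [**Theorem 1**] |
| Without an archive, every $\mu$ | $n\cdot2^{\Omega(\sqrt{\log n})}$ [**Theorem 3**] | $e^{\Omega(n)}$ [**Theorem 2**] |

*Table 1: Expected number of fitness evaluations on $m$-objective OneMinMax with problem size $n$ and Pareto front size $M$.*

The running time analysis of NSGA-II began with bi-objective problems [Zheng and Doerr, 2023; Bian and Qian, 2022]. Doerr and Qu [2023a] proved a lower bound of $\Omega(\mu n\log n)$ on OneMinMax for a mutation-only version and a range of population sizes. They also noted that lower bounds with crossover would need considerably stronger arguments [Doerr and Qu, 2023b]. Later work on archives studied their combination with stochastic population update [Ren et al., 2025a] and the reuse of archived solutions as parents [Ren et al., 2025b], both for two objectives.

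For $m\ge3$, the closest result is due to Zheng and Doerr [2024]. They proved that NSGA-II needs $e^{\Omega(M)}$ generations on OneMinMax if $\mu=O(M)$, however offspring are generated. Under the same restriction on $\mu$, negative results are known for LeadingOnesTrailingZeroes [Doerr et al., 2025b] and for approximating the front [Tu et al., 2027]. On the positive side, NSGA-II becomes efficient if its survival selection is modified [Doerr et al., 2025a]. For even $m$, GSEMO, SMS-EMOA and NSGA-III need $O(Mn\log n)$ expected evaluations [Wietheger and Doerr, 2024; Opris et al., 2024].

These results leave open whether a larger population, say $\mu=M^2$, makes the standard NSGA-II efficient, and whether an archive does. We show that no population size does, while an archive does. The resulting bound is smaller by a factor of $\Theta(n)$ than $O(Mn\log n)$, the best guarantee we know for these other algorithms.

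## 2 Preliminaries

This section introduces the optimization setting, the algorithms and the problem. We write $[a..b]=\{a,\dots,b\}$ and $\log=\log_2$. The number $m$ of objectives is a constant, and $n$ is sufficiently large.

### 2.1 Multi-objective Optimization

We maximize a function $f=(f_1,\dots,f_m):\{0,1\}^n\to\mathbb R^m$.

**Definition 1 (Domination).** A solution $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for all $i$. It *dominates* $y$ if in addition $f(x)\ne f(y)$. A solution that no other solution dominates is *Pareto optimal*. The objective vectors of these solutions form the *Pareto front*.

### 2.2 NSGA-II and SMS-EMOA

We use the algorithms as described by Bian et al. [2024]. Both start from $\mu$ independent uniformly random solutions. *One-point crossover* draws $c\in[1..n]$ uniformly and exchanges the first $c$ bits of two parents. *Bit-wise mutation* flips each bit independently with probability $1/n$.

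NSGA-II has an even population size $\mu$. In generation $t\ge0$ it performs $\mu/2$ independent *matings* on its population $P_t$. A mating selects two parents by binary tournaments, applies crossover with probability $0.9$, and mutates both resulting strings. Let $R_t$ be the multiset consisting of $P_t$ and the $\mu$ offspring. The best $\mu$ members of $R_t$ form $P_{t+1}$.

Solutions are compared by non-domination rank and then by *crowding distance*, larger being better. On our problem all ranks are equal. To compute crowding distances in a multiset, its members are sorted by each objective. The first and last members of a list receive $\infty$. Every other member receives the difference between the values of its two neighbours divided by the range of the list, with $0/0=0$. The $m$ contributions are added.

A tournament draws two members uniformly with replacement and returns the better one. Ties in crowding distance are broken uniformly at random. In survival selection we implement this by giving each member of $R_t$ a fresh independent uniform *key* in $[0,1]$ and preferring smaller keys.

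The order of equal values in the sorted lists also needs a rule. We speak of *random sorting* if this order is uniformly random, independently for each list. Only the small-population case of Theorem 1 assumes this rule.

SMS-EMOA creates one offspring per generation. It selects a parent uniformly, crosses it with a second uniformly selected parent with probability $0.9$, and mutates one resulting string. It then removes a solution of worst rank with least hypervolume contribution, keeping the two boundary points. Our analysis does not depend on this removal rule.

### 2.3 NSGA-II and SMS-EMOA with an Archive

The archive is initially empty. An offspring enters it unless an archived solution dominates the offspring, and on entering it replaces the solutions that it weakly dominates. The output is the archive if there is one, and the population otherwise. The *running time* is the number of fitness evaluations, including the initial $\mu$, until the output represents every point of the Pareto front.

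### 2.4 OneMinMax with $m$ Objectives

**Definition 2 ($m$-OneMinMax).** Let $k=\lceil m/2\rceil$ and $n=k\ell$. Divide $x$ into $k$ consecutive blocks of length $\ell$, and let $u_j(x)$ be the number of 1-bits in block $j$. For even $m$,
$$f=(\ell-u_1,\ u_1,\ \dots,\ \ell-u_k,\ u_k).$$
For odd $m\ge3$, the objectives $\ell-u_{k-1}$ and $\ell-u_k$ are replaced by their sum.

The case $m=2$ is OneMinMax [Giel and Lehre, 2010]. The cases of even $m$ and of $m=3$ are the benchmarks of Zheng and Doerr [2024]. The objectives always sum to $n$, so every solution is Pareto optimal. We identify the front with the set $[0..\ell]^k$ of vectors $(u_1,\dots,u_k)$, which has size $M=(\ell+1)^k$.

Throughout, let $K=2m(n+1)$. Part (a) of the next lemma is the counting argument of Zheng and Doerr [2024, Lemma 3].

**Lemma 1.** *The following hold for NSGA-II on $m$-OneMinMax under any sorting rule.*

*(a) In any multiset, at most $2m$ members have infinite crowding distance, and at most $K$ have positive crowding distance.*

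*(b) A tournament returns any given member with probability at least $\max\{\mu^{-2},(1-K/\mu)/\mu\}$.*

*(c) If $\mu\ge K$, then the $\mu-K$ members of $R_t$ with the smallest keys survive.*

*Proof.* (a) Only the two ends of a list receive $\infty$. Among members with the same value in a list, only the first and the last can receive a positive contribution. Each objective takes at most $n+1$ values.

(b) A member $x$ is returned with probability $(2/\mu^2)\sum_y w(x,y)$. Here $y$ ranges over the population, and $w(x,y)$ is $1$, $1/2$ or $0$ according as $x$ is better than, tied with or worse than $y$. We have $w(x,x)=1/2$. We also have $w(x,y)\ge1/2$ whenever $y$ has crowding distance zero, which holds for at least $\mu-K$ members.

(c) All members with positive crowding distance survive, as $K\le\mu$. A member with distance zero and one of the $\mu-K$ smallest keys is preceded by at most $K+(\mu-K-1)$ others, so it survives too. ∎

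## 3 Analysis of NSGA-II with an Archive

We prove in Theorem 1 that an archive lets NSGA-II find the front in time nearly linear in $M$. Two ideas come from Bian et al. [2024]: extreme solutions are found first, and crossover with an extreme solution then reaches all intermediate values.

With several blocks, a target needs a sequence of crossovers, and the intermediate solutions must survive in a small population. We therefore set the blocks from left to right, keeping every intermediate solution extreme in some block. Each block requires only one exact crossover point, so a target is reached with probability $\Omega(n^{-k})$ for constant $\mu$.

**Theorem 1.** *Consider NSGA-II with an archive on $m$-OneMinMax, where $m\ge3$. Suppose that $\mu\ge2m$ and sorting is random, or that $\mu\ge K+2$ and the sorting rule is arbitrary. Then the expected running time is $O(\mu^{10k}M\log M)$. In particular, it is $O(M\log M)$ for random sorting and any constant $\mu\ge2m$.*

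*Proof.* Call a solution a *$(j,b)$-anchor* if all bits of its block $j$ equal $b$. The first phase lasts until the population contains a $(j,b)$-anchor for all $j\in[1..k]$ and $b\in\{0,1\}$. The second phase lasts until the archive covers the front.

**First phase.** Fix $(j,b)$, and let $d$ be the minimum over the population of the number of bits in block $j$ that differ from $b$. Both ends of the list for objective $u_j$ survive, by Lemma 1(a) and $\mu\ge2m$. Hence $d$ never increases.

To decrease $d$, it suffices that the first mating selects a minimizer, omits crossover, and flips exactly one bit, which is one of these $d$ bits. By Lemma 1(b), this has probability at least $0.1\,d/(e\mu^2n)$. Summing the waiting times over $d$ and $(j,b)$ gives $O(\mu^2n\log n)$ expected generations. From then on, anchors of all $2k$ kinds are always present.

**Second phase.** For $c\in[0..n]$, write $x|_cy=x_1\cdots x_c\,y_{c+1}\cdots y_n$. Let $\delta=1/(5\mu^4)$. We use two observations.

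1. For $x,y\in P_t$, a given mating produces $x|_cy$ with probability at least $\mu^{-4}(0.9/n)(1-1/n)^n\ge\delta/n$. For $c=0$, this uses crossover point $n$, which returns both parents. The bounds add over different $c\in[1..n]$, since the corresponding events are disjoint.

2. Given $R_t$, a specified anchor, or two specified anchors for different blocks, survive with probability at least $(2\mu)^{-2}$. Indeed, under random sorting an anchor for block $j$ is at an end of the list for $u_j$ with probability at least $1/(2\mu)$, independently for different blocks. If $\mu\ge K+2$, it suffices by Lemma 1(c) that the specified members get the smallest keys.

Fix a target $v\in[0..\ell]^k$. Let $b_j=1$ if $v_j\ge\ell/2$, and $b_j=0$ otherwise. We define two kinds of intermediate solutions.

- A *$j$-stem* is a $(j,b_j)$-anchor $x$ with $u_i(x)=v_i$ for all $i<j$.
- For $j<k$, a *$j$-helper* is a $(j+1,b_{j+1})$-anchor whose block $j$ begins with $\lceil\ell/2\rceil$ bits equal to $1-b_j$. A *$k$-helper* is a $(k,1-b_k)$-anchor.

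The population always contains a $1$-stem and a $k$-helper.

Helpers need no exact crossover point. Let $j<k$, let $x$ be a $(j,1-b_j)$-anchor, and let $y$ be a $(j+1,b_{j+1})$-anchor. Then $x|_{(j-1)\ell+r}\,y$ is a $j$-helper for every $r\in[\lceil\ell/2\rceil..\ell]$. There are at least $n/(2k)$ such $r$, so a mating produces a $j$-helper with probability at least $\delta/(2k)$.

Next let $x$ be a $j$-stem and $y$ a $j$-helper. If $b_j=1$, then $u_j(y)\le\ell/2\le v_j\le u_j(x)$. If $b_j=0$, then $u_j(x)\le v_j<\ell/2\le u_j(y)$. As $r$ runs from $0$ to $\ell$, the value $u_j(x|_{(j-1)\ell+r}\,y)$ moves from $u_j(y)$ to $u_j(x)$ in steps of size at most one. It therefore equals $v_j$ for some $r$. The corresponding string takes its earlier blocks from $x$ and its later blocks from $y$. So it is a $(j+1)$-stem if $j<k$, and it represents $v$ if $j=k$. A mating produces it with probability at least $\delta/n$.

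Now consider an *attempt* of $k+1$ consecutive generations, numbered $0,\dots,k$, with the following events.

- In generation $0$, a $1$-helper is produced and survives. The probability is $\Omega(\mu^{-6})$.
- In generation $j\in[1..k-2]$, the first mating produces a $(j+1)$-stem, the second produces a $(j+1)$-helper, and both survive. They are anchors for blocks $j+1$ and $j+2$, so the probability is $\Omega(\mu^{-10}/n)$.
- In generation $k-1$, a $k$-stem is produced and survives. The probability is $\Omega(\mu^{-6}/n)$.
- In generation $k$, a solution representing $v$ is produced. The probability is $\Omega(\mu^{-4}/n)$.

Each bound holds conditionally on any history in which the earlier events of the attempt occurred. Thus, whatever happened before it, an attempt produces $v$ with probability at least
$$q=\Omega\big(\mu^{-(10k-4)}n^{-k}\big).$$
Once produced, $v$ stays represented in the archive.

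Divide the second phase into consecutive attempts. By a union bound over the targets, some point is missing after $r$ attempts with probability at most $Me^{-qr}$. The expected number of attempts is therefore at most $\sum_{r\ge0}\min\{1,Me^{-qr}\}=O(q^{-1}\log M)$. Each generation costs $\mu$ evaluations and $n^k=\Theta(M)$, so adding the two phases proves the theorem. ∎

Covering the front takes at least $M$ evaluations, so the bound for constant $\mu$ is optimal up to a factor of $O(\log n)$. It extends the bi-objective bound $O(n\log n)$ of Bian et al. [2024], where $M=n+1$, to any fixed number of objectives. We have not optimized the exponent of $\mu$.

## 4 Analysis of NSGA-II without an Archive

We prove in Theorem 2 that without an archive, the population misses a constant fraction of the front for an exponential time. Zheng and Doerr [2024] observed that survival selection often loses points that have only a constant number of representatives. For $\mu=O(M)$, many such points exist by counting. For larger $\mu$, counting gives nothing, and we have to determine where the population lies.

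Lemma 2 does this. However large $\mu$ is, up to an exponential size, only $O(n^2)$ members are close to $1^n$. The idea is that crowding distance affects only $O(n)$ choices per generation, while mutation randomizes a bit within $O(n)$ generations. We make this precise by tracing ancestral lines, as is customary in population genetics.

**Lemma 2.** *Let $\mu>K$ and $t\ge0$. With probability $1-O(\mu e^{-n/96})$, at most $72nK$ members of $R_t$ have $n/24$ or fewer 0-bits. The implicit constant does not depend on $t$, $\mu$ or the sorting rule.*

*Proof.* We first generate the run so that most random choices are independent of the solutions. Number the slots of $P_s$ by $1,\dots,\mu$. In $R_s$, these are followed by $\mu$ offspring slots.

- Each parent selection is independently declared *exceptional* with probability $K/\mu$. A non-exceptional selection takes a uniformly random slot of $P_s$. An exceptional one uses the residual distribution that makes the overall law that of a tournament. This distribution exists by Lemma 1(b).
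- The $\mu-K$ members of $R_s$ with the smallest keys survive by Lemma 1(c). We put them into the first $\mu-K$ slots of $P_{s+1}$, in key order. The other survivors fill the last $K$ slots, which we call *exceptional*.
- Mutation *resamples* each bit with probability $2/n$, replacing it by a fresh uniform bit.

The *skeleton* consists of the coins that declare selections exceptional, the uniform slot choices, the crossover decisions and points, and the keys. These variables are mutually independent. They are also independent of the initial bits and of the mutation variables.

Let $s_0=\max\{0,t-n\}$. For a slot and a bit position $i$, define its *line* by going backwards as follows. From an offspring slot of $R_s$, go to the slot in $P_s$ of the parent that supplied bit $i$. From a slot of $P_s$ with $s>s_0$, go to the slot of $R_{s-1}$ from which it was filled. If a step would use an exceptional selection or leave an exceptional slot, the line stops and is *blocked*. Otherwise it ends in $P_{s_0}$. Lines depend only on the skeleton.

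**Few lines are blocked.** Fix $i$. For $s\in[s_0..t]$, let $X_s$ and $Y_s$ count the slots of $P_s$ and of $R_s$ whose line for bit $i$ is blocked. Then $X_{s_0}=0$.

In each mating, each of the two selected parents supplies bit $i$ to exactly one offspring. So given the skeleton of the earlier generations, $Y_s-X_s$ is binomial with $\mu$ trials and success probability at most $(K+X_s)/\mu$. For $0\le\varphi\le1$, the inequality $e^\varphi-1\le\varphi+\varphi^2$ gives
$$\mathbb E\,e^{\varphi Y_s}\le e^{2\varphi K}\;\mathbb E\,e^{(2\varphi+\varphi^2)X_s}.\tag{1}$$

Next, $X_{s+1}-K$ counts the blocked slots in a uniform sample of $\mu-K$ of the $2\mu$ slots, drawn without replacement. The expectation of a continuous convex function of a sample sum is at most its value for sampling with replacement [Hoeffding, 1963, Theorem 4]. Hence, for $0\le\theta\le1$,
$$\mathbb E\,e^{\theta X_{s+1}}\le e^{\theta K}\;\mathbb E\,e^{(\theta+\theta^2)Y_s/2}\le e^{3\theta K}\;\mathbb E\,e^{(\theta+2\theta^2)X_s},\tag{2}$$
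where the second step is (1) with $\varphi=(\theta+\theta^2)/2\le\theta$.

Put $\theta_r=1/(4n-2r)$ for $r\in[0..n]$. Then $\theta_r\le1/(2n)$, and $\theta_r+2\theta_r^2\le\theta_{r+1}$ for $r<n$. Applying (2) at most $n$ times yields $\mathbb E\,e^{X_t/(4n)}\le e^{3K/2}$. By (1), it follows that $\mathbb E\,e^{Y_t/(12n)}\le e^{2K}$. Markov's inequality gives
$$\Pr[Y_t\ge36nK]\le e^{-K}.$$
Take a union bound over $i$. With probability at least $1-ne^{-K}$, at most $36n^2K$ lines from $R_t$ are blocked. In that case, at most $72nK$ slots of $R_t$ have more than $n/2$ blocked lines.

**Unblocked lines pass through many offspring.** Suppose $s_0>0$. An unblocked line from $R_t$ makes $n$ steps from some $P_{s+1}$ to $R_s$. The keys of generation $s$ are independent of the later skeleton, so each such step reaches an offspring slot with conditional probability $1/2$. Continue blocked lines with independent fair coins. By a Chernoff bound, a given line is unblocked and visits fewer than $n/4$ offspring slots with probability at most $e^{-n/8}$. With probability at least $1-2\mu ne^{-n/8}$, there is no such line.

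**Unblocked lines produce 0-bits.** Fix a skeleton with the two properties just established, and a slot of $R_t$ with at least $n/2$ unblocked lines. For each unblocked position $i$, let $E_i$ be the event that one of the following holds:

- the most recent resampling of bit $i$ along its line gave $0$;
- there was no such resampling, $s_0=0$, and the initial bit at the end of the line is $0$.

The event $E_i$ forces bit $i$ of the solution in this slot to be $0$. It depends only on initial bits and mutation variables at position $i$, so these events are independent given the skeleton. Their probability is $1/2$ if $s_0=0$. Otherwise it is at least
$$\tfrac12\big(1-(1-2/n)^{n/4}\big)\ge\tfrac12\big(1-e^{-1/2}\big)>\tfrac16.$$
The expected number of events that occur is thus at least $n/12$. By a Chernoff bound, the solution has at most $n/24$ 0-bits with probability at most $e^{-n/96}$.

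A union bound over the $2\mu$ slots completes the proof. The total failure probability is at most $ne^{-K}+2\mu ne^{-n/8}+2\mu e^{-n/96}$. ∎

**Theorem 2.** *Consider NSGA-II without an archive on $m$-OneMinMax, where $m\ge3$, with any population size and any sorting rule. There is a constant $\gamma=\gamma(m)>0$ such that, with probability $1-e^{-\Omega(n)}$, every population formed within the first $e^{n/100}$ evaluations misses at least $\gamma M$ points of the Pareto front. In particular, the expected running time is $e^{\Omega(n)}$.*

*Proof.* If $\mu\le M/2$, then half of the front is always missing. Assume $\mu>M/2$. Since $k\ge2$, we have $M=\Omega(n^2)$ and thus $\mu>K$.

Let $F$ be the set of points $v$ with $\ell-v_j\le\ell/24$ for all $j$. Then $|F|=(\lfloor\ell/24\rfloor+1)^k\ge M/24^k$. Every representative of a point of $F$ has at most $n/24$ 0-bits. As $|F|=\Omega(n^2)$, we have $K\le|F|/4$, and there is a constant $a=a(m)$ with $72nK\le a|F|/4$.

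Fix $t$, and condition on $R_t$ and its crowding distances, where $R_t$ satisfies the conclusion of Lemma 2. At most $|F|/4$ points of $F$ have more than $a$ representatives. By Lemma 1(a), at most $|F|/4$ have a representative with positive crowding distance. So at least $|F|/2$ points have at most $a$ representatives, possibly none, all with crowding distance zero.

The keys of generation $t$ are independent of this conditioning. For each of these points, all its representatives get keys above $2/3$ with probability at least $3^{-a}$, independently for different points. By Chernoff bounds, both of the following hold with probability $1-e^{-\Omega(M)}$:

- this happens for at least $3^{-a}|F|/4$ of these points;
- at least $\mu$ of the $2\mu$ keys are at most $2/3$.

In the second event, no member with distance zero and key above $2/3$ survives. Let $\gamma=3^{-a}24^{-k}/4$. We have shown that $P_{t+1}$ misses at least $\gamma M$ points with probability $1-O(\mu e^{-n/96})$. The same holds for $P_0$, since a uniform string has at most $n/24$ 0-bits with probability at most $e^{-n/96}$.

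At most $e^{n/100}/\mu$ populations are formed within $e^{n/100}$ evaluations. By a union bound, the total failure probability is $O(e^{n/100-n/96})=e^{-\Omega(n)}$. ∎

No bound of the form $e^{\omega(n)}$ can hold with high probability for all $\mu$. For $\mu=n2^n$, the initial population already contains every string with probability at least $1-(2/e)^n$.

Theorems 1 and 2 together give an exponential speed-up. The speed-up remains if both algorithms use the same polynomial population size $\mu\ge K+2$, under any sorting rule. Its cause therefore differs from the one identified by Bian et al. [2024], where the archive helps by allowing a smaller population. Here NSGA-II generates every point of the front in polynomial expected time, but its population cannot hold them all at once.

## 5 Analysis of NSGA-II and SMS-EMOA without an Archive for Two Objectives

We now return to the setting of Bian et al. [2024], and prove in Theorem 3 that their speed-up on OneMinMax is strict. Without an archive we need $\mu\ge n+1$, so a run with nearly linear cost has only short chains of ancestors. This alone is not enough, because crossover can double the number of useful changes in a string in each generation. Lemma 3 shows that random crossover points cannot sustain such growth. We state it for a process that includes both crossover and mutation.

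**Definition 3 (Splicing process).** A *splicing process* starts from independent uniformly random strings in $\{0,1\}^n$, which have depth $0$. Each step either does nothing or performs a *splice*. A splice takes two existing strings $x,y$, possibly equal, and a position $i$. It adds a string $z$ that agrees with $x$ to the left of $i$ and with $y$ to the right of $i$, while $z_i$ is arbitrary. The depth of $z$ is one more than the larger of the depths of $x$ and $y$.

For each step, we require a $\sigma$-field that determines whether the step splices, its inputs $x,y$, and all splices that led to them. Conditionally on this $\sigma$-field, every value of $i$ must have probability at most $2/n$.

In the rest of this section, let $J=\lfloor\sqrt{\log n}/3\rfloor$.

**Lemma 3.** *A splicing process with at most $n^2$ initial strings and at most $n2^J$ steps contains $1^n$ at a depth below $2^J$ with probability $o(1)$.*

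*Proof.* Each splice creates a new *mark*, located at its position $i$ and having the depth of the new string $z$. The string $z$ *holds* this mark, the marks of $x$ to the left of $i$, and the marks of $y$ to the right of $i$. Initial strings hold no marks. The *age* of a mark in $z$ is the depth of $z$ minus the depth of the mark.

By induction, a string that holds no mark in an interval agrees on that interval with an initial string. With probability at least $1-n^2\cdot n\cdot n^{-4}=1-1/n$, no initial string has $\lceil4\log n\rceil$ consecutive 1-bits. In that case, every copy of $1^n$ holds $\Omega(n/\log n)$ marks. We show that with probability $1-o(1)$, all strings of depth below $2^J$ hold only $o(n/\log n)$ marks.

**Lists of young marks.** Let $D=32^J$, so that $D^J=2^{5J^2}\le n^{5/9}$. For each $j\in[1..J]$, partition $[1..n]$ into at most $D^j$ intervals of length at most $2n/D^j$, called *$j$-cells*.

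We give each string $z$ lists $L_0(z),\dots,L_J(z)$ of some of its marks. They are empty for initial strings. Let $z$ be spliced from $x,y$ at position $i$, with new mark $g$. Set $L_0(z)=C_0(z)=\{g\}$. For $j=1,\dots,J$ in turn, do the following.

1. Let $C_j(z)$ consist of $g$, the marks of $L_j(x)$ to the left of $i$, and the marks of $L_j(y)$ to the right of $i$. Omit the marks whose age in $z$ is at least $2^j$.
2. Say that there is a *$j$-collision* if the $j$-cell containing $i$ contains a mark of $L_{j-1}(x)\cup L_{j-1}(y)$. In that case, *clear* this cell. Also clear every $j$-cell that contains a mark of $C_{j-1}(z)\setminus L_{j-1}(z)$.
3. Let $L_j(z)$ consist of the marks of $C_j(z)$ outside the cleared cells. The remaining marks of $C_j(z)$ are *discarded at level $j$* by this splice.

We prove two properties, for all $j\ge1$, by induction over the splices.

**(A)** *Every mark of $L_j(z)$ with age below $2^{j-1}$ belongs to $L_{j-1}(z)$.*

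For $j=1$, the mark has age $0$ and so equals $g$. For $j\ge2$, the mark either equals $g$ or, by (A) for the input from which it came, belongs to that input's list at level $j-1$. In both cases it lies in $C_{j-1}(z)$. If it were not in $L_{j-1}(z)$, its $j$-cell would have been cleared, and it would not be in $L_j(z)$.

**(B)** *Each $j$-cell contains at most seven marks of $C_j(z)$ and at most three of $L_j(z)$. If it contains several marks of $L_j(z)$, one of them is younger than all the others by at least $2^{j-1}$.*

First consider a cell that does not contain $i$. There, $C_j(z)$ is the list of a single input without the marks beyond an age threshold, and $L_j(z)$ keeps all or none of these marks. So (B) is inherited.

In the cell containing $i$, the set $C_j(z)$ has at most $3+3+1$ marks. If there is a $j$-collision, the cell is cleared. Otherwise, by (A), all marks of $L_j(x)$ in this cell have ages in $[2^{j-1},2^j)$ in $x$. By (B) for $x$, there is at most one of them. The same holds for $y$. So at most three marks remain, and $g$ is younger than the others by at least $2^{j-1}$. This proves (B).

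**Few marks are discarded.** By (B), we have $|L_j(z)|\le3D^j$ for all $j\in[0..J]$. The lists of the inputs of a splice are determined by the $\sigma$-field in Definition 3. Thus a step has a $j$-collision with probability at most
$$6D^{j-1}\cdot\frac{2n}{D^j}\cdot\frac2n=\frac{24}{D}.$$

Let $w_j$ be the number of marks that this step discards at level $j$, and let $I_j$ indicate a $j$-collision. Then $w_0=0$, and at most $w_{j-1}+I_j$ cells are cleared at level $j$. By (B), $w_j\le7(w_{j-1}+I_j)$, and hence $\mathbb E\,w_J\le24J\,7^J/D$. The total number $W$ of discards at level $J$ in the whole process therefore satisfies
$$\mathbb E\,W\le n2^J\cdot24J\,(7/32)^J=24Jn\,(7/16)^J=o(n/\log n).$$

Finally, let $z$ have depth below $2^J$. No mark has age $2^J$ or more in $z$ or in an ancestor of $z$. So each mark held by $z$ either belongs to $L_J(z)$ or was discarded at level $J$ by some splice. Every such $z$ thus holds at most $3n^{5/9}+W$ marks. By Markov's inequality, this is $o(n/\log n)$ with probability $1-o(1)$. ∎

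**Theorem 3.** *Consider NSGA-II or SMS-EMOA without an archive on the bi-objective OneMinMax problem, with any population size. With probability $1-o(1)$, the running time exceeds $n2^{J/2}$. In particular, the expected running time is $n\cdot2^{\Omega(\sqrt{\log n})}$.*

*Proof.* Let $B=\lfloor n2^{J/2}\rfloor\le n^2$. If $\mu\le n$, the population cannot cover the front. If $\mu>B$, initialization exceeds the budget. Assume $n<\mu\le B$. We show that with probability $1-o(1)$, the string $1^n$ is not among the first $B$ evaluated solutions.

**The run is a splicing process.** Each output of a crossover is a splice whose position is uniform given the history before the crossover point is drawn. Definition 3 allows the two outputs to share this position.

For a mutation, first draw the number of flipped bits. Then draw their positions one by one, uniformly without repetition. Each flip is a splice with $x=y$. We stop the process if a mutation is to flip more than $\log n$ bits. Until then, each position has conditional probability at most $1/(n-\log n)\le2/n$. A mutation flips at least $r$ bits with probability at most $1/r!$, so the process is stopped within $B$ evaluations with probability $o(1)$.

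Reserving $1+\lfloor\log n\rfloor$ steps for each offspring gives at most $B(1+\log n)\le n2^J$ steps in total.

**Its depth is small.** Define the *height* $h$ of an initial solution as $0$, and that of an offspring as one more than the largest height of its parents. For NSGA-II, all heights are at most $B/\mu\le2^{J/2}$.

For SMS-EMOA we use a family-tree argument in the manner of Witt [2006]. Let $S$ be the sum of $2^{h(z)}$ over all solutions evaluated so far. An offspring of $x$ and $y$, with $y=x$ if there is no crossover, adds at most $2(2^{h(x)}+2^{h(y)})$ to $S$. Each parent is uniform in the population, so the expected increase is at most $4S/\mu$. Hence $\mathbb E\,S\le\mu e^{4B/\mu}$ after $B$ evaluations. By Markov's inequality, with probability at least $1-1/n$ all heights are at most
$$\log(n\mu)+6B/\mu\le3\log n+6\cdot2^{J/2}.$$

For both algorithms, all depths are then at most $(1+\log n)(3\log n+6\cdot2^{J/2})<2^J$. Lemma 3 completes the proof. ∎

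With an archive, the expected running time is $O(\mu n\log n)$ for NSGA-II with $\mu\ge4$ and for SMS-EMOA with $\mu\ge2$ [Bian et al., 2024, Theorems 1 and 3]. So an archive with constant $\mu$ beats every population size without an archive by a factor of $2^{\Omega(\sqrt{\log n})}$, which exceeds every power of $\log n$.

## 6 Conclusion

We have proved strict speed-ups from an archive on OneMinMax. For every fixed $m\ge3$, an archive reduces the expected running time of NSGA-II from $e^{\Omega(n)}$, for any population size, to the nearly optimal $O(M\log M)$. For $m=2$, it accelerates both NSGA-II and SMS-EMOA by more than any polylogarithmic factor.

The bi-objective result does not establish the full factor of $\Theta(n)$ suggested by the upper bounds, and we prove no lower bound for LeadingOnesTrailingZeroes. Both questions remain open for the algorithms with crossover.
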